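# Asking About the Unnamed: Certifying Action Models Against Hidden Predicates and Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-based assessment learns a relational STRIPS model of a black-box agent, assuming that the user's predicates and the agent's action headers name everything that matters. This paper asks whether plan outcome queries can certify the model without that assumption. An *audit* is a finite set of queries such that an agent that agrees with the model on them agrees with it on all plans, states and sets of objects. We give a computable audit that covers agents with any number of hidden predicates of any arity. For a broad class of models, it consists of one-step queries and a single longer one. We then classify the worst-case cost of auditing. It is doubly exponential when only predicates are hidden. If a precondition may also have one hidden parameter, the cost has a computable but no primitive recursive bound for monadic vocabularies. With one binary user predicate, or a second hidden parameter, audits still exist but their cost has no computable bound.

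## 1 Introduction

People who assess an AI system must describe it with the concepts they have, and these need not be the concepts that govern it. Verma, Marpally, and Srivastava (2021) proposed an assessment module that takes a user's predicates and an agent's action headers, asks the agent for the outcomes of plans, and returns a STRIPS model. Its guarantee assumes that the agent is expressible in those terms. A user facing a black box has little basis for that assumption.

Suppose that a user has learned a model of a delivery robot in terms of *at* and *in*. The robot may also track whether its truck is *full*. Its refusal to load a second package would then go unnoticed by every one-step query that starts with an empty truck. Other hidden predicates may matter only after long plans. The robot may also need *some* unused loading dock, although no header mentions docks. Can any finite interrogation show that no such surprise remains?

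This paper answers that question, and the answer depends sharply on what is hidden. For hidden predicates, we give an exact coverage criterion and an algorithm that meets it (Sec. 3). The algorithm needs no bound on the size of the agent. For bounded action arity, its cost is polynomial in the model size and the optimal cost for that model.

Hidden parameters are much harder (Sec. 4). One hidden unary predicate, read by one precondition of one action, can delay the first disagreement beyond every computable bound. The results classify every combination of vocabulary arity and number of hidden parameters (Table 1).

## 2 Related Work

The interrogation framework of Verma, Marpally, and Srivastava (2021) has been extended to changing agents (Nayyar, Verma, and Srivastava 2022) and stochastic agents (Verma, Karia, and Srivastava 2023). These methods identify a model in a given vocabulary. We start from such a model and certify it against agents outside that vocabulary. D-VAL (Shrinah, Long, and Eder 2021) compares two known domains under a bijection between their predicates.

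The closest result is due to Gösgens, Jansen, and Geffner (2025), whose SIFT algorithm invents predicates from action traces. They consider *well-formed* domains, in which every effect changes the state. Their Theorem 20 shows that some finite set of traces, annotated with state equalities, refutes all invalid candidate predicates. It gives no construction or size bound, and they remark that recognizing such a set may be undecidable. Gösgens, Jansen, and Geffner (2026) prove a related existence result for a class of STRIPS+ domains, whose actions have implicit arguments. Our hidden parameters correspond to the precondition-only variables of STRIPS+.

We borrow SIFT's *action patterns*, and Theorem 1 extends its finiteness argument. Our contribution is to determine when a sufficient set can be constructed and how long it must be. We use plan outcome queries instead of annotated traces, and we do not assume well-formedness.

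Conformance testing of finite state machines obtains complete suites by bounding the number of states of the black box (Vasilevskii 1973; Chow 1978) or their distance from known states (Vaandrager and Melse 2025). In contrast, our agents have unboundedly many predicates and objects, and only the form of their actions is restricted.

Several proof ingredients have older sources. The last step that writes an atom determines its value (Chapman 1987), a fact that Núñez-Molina, Gómez, and Geffner (2025) use for learning. Our coverage criterion resembles definition-use coverage of programs (Rapps and Weyuker 1985). Counting indistinguishable objects follows German and Sistla (1992), and matching counter increments to decrements through shared objects follows Bojańczyk et al. (2011).

## 3 The Agent-Audit Task

**Models.** A model $\mathcal M=\langle\mathbb P,\mathbb A\rangle$ has finitely many predicates and actions. An action has a header $a(x_1,\dots,x_k)$, a precondition and an effect. The last two are consistent sets of positive and negative literals over the parameters. There are no constants. A *step* binds the header's parameters to distinct objects. (An action that allows repeated arguments can be split into one action per equality pattern.)

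The model is *monadic* if its predicates have arity at most one. Its size $|\mathcal M|$ counts all symbols, including those in predicate declarations. We write $m=|\mathbb A|$, $r$ for the largest action arity, $u=m\cdot r!$, and $N$ for the number of ground $\mathbb P$-atoms over $r$ objects.

**Form of queries.** A plan outcome query $\langle O,s,\pi\rangle$ gives a finite nonempty set of objects, a set $s$ of ground $\mathbb P$-atoms, and a sequence of steps. The response is the length of the longest prefix of $\pi$ executable from $s$, together with the $\mathbb P$-atoms true after that prefix. The interrogator may choose $O$ and $s$ freely.

**Definition 1.** An *$h$-agent* is any model with the headers of $\mathcal M$ over a vocabulary $\mathbb P\cup\mathbb H$, where $\mathbb H$ is any finite set of *hidden predicates*. Each precondition may also use up to $h$ *hidden parameters*, which do not occur in effects. A step is applicable if some assignment of objects to these parameters, not necessarily distinct, satisfies its precondition. Hidden atoms are initially false.

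An agent may also differ from $\mathcal M$ in its $\mathbb P$-literals. Theorem 4 treats unknown initial values of hidden atoms.

**Definition 2.** An agent *passes* a query if it responds as $\mathcal M$ does. It is *faithful* if it passes all queries. An *$h$-audit* is a finite set of queries such that every $h$-agent passing them is faithful. Its *cost* is the total length of its plans, and $\mathrm{cost}_h(\mathcal M)$ is the least cost of an $h$-audit.

Adaptivity does not help. If an interrogator certifies only faithful agents, the queries it asks before certifying $\mathcal M$ itself form an audit.

**Theorem 1.** *Every model has an $h$-audit for every $h$.*

*Proof sketch.* The headers allow only finitely many ways to update a hidden atom. Hence $h$-agents have only finitely many behaviors.

Complete proofs of all theorems appear in the appendix.

### 3.1 Solving the Audit Task

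The rest of this section concerns $h=0$.

**Local tests.** For each action, fix a step and let $O$ consist of its arguments and one spare object. Let $s^0$ and $s^1$ satisfy its precondition in $\mathcal M$, with all other atoms false in $s^0$ and true in $s^1$. The *local tests* ask for this one step from $s^0$, from $s^1$, and from each state obtained by flipping one precondition atom in $s^0$. There are at most $m(N+2)$ local tests.

**Patterns and gaps.** Let $\bar o=(o_1,\dots,o_k)$ be distinct objects, with $0\le k\le r$. A step of action $a$ has *pattern* $a[j_1,\dots,j_k]$ on $\bar o$ if each $o_i$ is its $j_i$-th argument. It has no pattern on $\bar o$ if some $o_i$ is not an argument. There are at most $u$ patterns of each arity $k$.

**Definition 3.** Suppose that $\mathcal M$ executes steps $i<j$ of a query, and that they have patterns $d$ and $c$ on $\bar o$. Let $S$ be the set of patterns on $\bar o$ of the steps strictly between them. Then the query *exhibits* the *gap* $(d,S,c)$. A gap is *minimal* if no query exhibits $(d,S',c)$ with $S'\subsetneq S$.

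**Example 1.** Let $\mathit{load}(p,t,l)$ require $at(p,l)$ and $at(t,l)$, and replace $at(p,l)$ by $in(p,t)$. Let $\mathit{unload}(p,t,l)$ be its inverse. Loading two packages into one truck exhibits the minimal gap $(\mathit{load}[2],\emptyset,\mathit{load}[2])$, which exposes the hidden predicate *full*. The gap $(\mathit{load}[1,3],\{\mathit{unload}[1,3]\},\mathit{load}[1,3])$ is also minimal, because a package must return to a location before it is loaded there again.

**Theorem 2.** *(a) Every 0-audit exhibits every minimal gap. (b) A finite set of queries that contains the local tests and exhibits every minimal gap is a 0-audit.*

*Proof sketch.* After the local tests, the only possible fault is a hidden atom that one step sets, no intervening step clears, and a later step needs to be false. The fault persists when the set of intervening patterns shrinks. Conversely, each minimal gap has a fault that only it exposes.

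### 3.2 Query Generation

Gaps range over all sets of objects, but they can be found in a finite graph. Fix $k$ *core* objects. The vertices of the *core graph* $\Gamma_k$ are the sets of $\mathbb P$-atoms over the core, including nullary atoms.

Take an action and an injective assignment of some of its parameters to core objects. Keep only the literals whose parameters are all assigned. The resulting reduced action gives an edge from each vertex where it applies to the vertex it produces. If the assignment uses the whole core, the edge is labeled by the corresponding pattern. Otherwise it is unlabeled.

To *realize* a walk as a query, bind each unassigned parameter of each step to a fresh object. Initialize the core atoms by the first vertex, and each other atom to the value, if any, that a step requires.

**Algorithm 1: Audit Generation**

1. Let $T$ be the set of local tests.
2. For each $k\le r$ and each pair $d,c$ of patterns of arity $k$:
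   1. Consider the walks in $\Gamma_k$ with at least two edges, the first labeled $d$ and the last labeled $c$. Find the possible sets $S$ of inner labels by breadth-first search over pairs (vertex, labels seen).
   2. For each inclusion-minimal $S$, realize a shortest such walk and add this *gap query* to $T$.
3. Return $T$.

### 3.3 Correctness of Audit Generation

**Theorem 3.** *Algorithm 1 finds exactly the minimal gaps and returns a 0-audit. Moreover:*

- *(a) Its cost is at most $m(N+2)+(r+1)u^22^u(2^N+1)$.*
- *(b) Its cost is at most $m(N+2)+3\,r!\,u\cdot\mathrm{cost}_0(\mathcal M)^2$.*
- *(c) If $\Gamma_0$ is strongly connected after isolated vertices are removed, a single query can replace all gap queries.*
- *(d) Against 0-agents in which each hidden predicate occurs in at most $t$ delete effects, the local tests and at most $(r+1)u^2(u+1)^t$ gap queries suffice.*

*Proof sketch.* An atom containing a fresh object is mentioned by at most one step, so every walk is realizable. Removing cycles bounds the length. Queries on disjoint objects interact only through nullary atoms.

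The condition in (c) holds for every model without nullary predicates. It also holds for Blocksworld, whose only nullary predicate can be both added and deleted. Theorems 2 and 3 also make it decidable whether a given query log containing the local tests is a 0-audit.

A simulator may initialize hidden atoms in an unknown way. The gap queries then still certify that the model has no plan that is impossible for the agent.

**Theorem 4.** *Let $\mathcal M'$ be a model over any vocabulary, with the headers of $\mathcal M$ and no hidden parameters. Suppose that the plan of each gap query is executable in $\mathcal M'$ from some state. Then so is every plan that is executable in $\mathcal M$ from some state.*

*Proof sketch.* A plan fails from all states exactly when two consecutive mentions of an atom conflict. Such conflicts transfer to minimal gaps.

## 4 Complexity Evaluation

Table 1 summarizes the largest value of $\mathrm{cost}_h(\mathcal M)$ over models of size at most $n$. All entries are finite by Theorem 1.

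| Hidden parameters | Monadic models | All models |
|---|---|---|
| $h=0$ | $2^{2^{n^{\Theta(1)}}}$ | $2^{2^{n^{\Theta(1)}}}$ |
| $h=1$ | computable bound, but no primitive recursive bound | no computable bound |
| $h\ge2$ | no computable bound | no computable bound |

*Table 1: Worst-case cost of an audit. Hidden predicates are unrestricted in every row.*

**Hidden predicates only.** Theorem 3(a) gives cost $2^{2^{O(n\log n)}}$ in general, and $2^{O(m+|\mathbb P|)}$ for bounded arities. The second exponential is unavoidable in general.

**Theorem 5.** *For each $k\ge1$, some monadic model of size $O(k^3)$ needs at least $2^{2^k-1}$ queries in every 0-audit.*

*Proof sketch.* The model runs a $k$-bit counter once, with a binary choice at each tick. Argument order records the counter's value, so each sequence of choices gives a different minimal gap.

**One hidden parameter.** A *vector addition system with states* (VASS) is a finite automaton whose transitions each increment or decrement one of several nonnegative counters. Its reachability problem asks for a run from $q_{\rm in}$ to $q_{\rm out}$ that starts and ends with all counters zero. The usual formulation reduces to this one by splitting updates into unit steps. The problem is decidable (Mayr 1984; Leroux and Schmitz 2019) but not primitive recursive (Czerwiński and Orlikowski 2021; Leroux 2021).

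**Theorem 6.** *A 1-audit can be computed for every monadic model. However, no primitive recursive function of $|\mathcal M|$ bounds $\mathrm{cost}_1(\mathcal M)$ on monadic models.*

*Proof sketch.* Counting objects by their relation to the arguments of the first disputed step reduces the task to VASS reachability. Conversely, the precondition $\exists w\,\neg G(w)$ fails only when every object satisfies $G$. This can force increments and decrements to match.

**The remaining cases.** Since $\mathrm{cost}_h$ is nondecreasing in $h$, the next theorem completes Table 1.

**Theorem 7.** *No computable function of $|\mathcal M|$ bounds*

- *(a) $\mathrm{cost}_1(\mathcal M)$ on models that are monadic except for one binary predicate, or*
- *(b) $\mathrm{cost}_2(\mathcal M)$ on monadic models.*

*Proof sketch.* We simulate a two-counter machine on a chain of objects. The obstacle is that a query can plant false links in its initial state. In (a), one hidden parameter forces the unary atoms to be reset, and the chain then cleans its own links as it grows. In (b), two hidden parameters verify all links after the run.

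The agents in the lower bounds of Theorems 6 and 7 have one hidden predicate, read by one precondition. These lower bounds apply to the shortest query that the agent fails, so randomization does not avoid them. Both kinds of hiding are needed: without hidden predicates, any disagreement can be reproduced by a one-step query.

## 5 Conclusion

Plan outcome queries can certify a STRIPS model against all missing predicates through a computable audit. One missing parameter leaves audits finite but, in general, removes every computable bound on them.

Some restriction on the agent is necessary. With conditional effects, a hidden counter could refuse all plans beyond any chosen length. Our construction also relies on choosing objects and initial states freely. Audits confined to physically meaningful states, and the size of audits on benchmark domains, remain to be studied.

## Ethics Statement

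An audit certifies agreement with a model within a stated class of agents, as observed in a simulator. It does not show that the modeled behavior is safe. Since a small change in that class can invalidate the certificate, the class should be reported with it.

## A Proofs

**Lemma 1.** *Let $\bar o$ list the distinct objects of a ground atom $\alpha$. Let $\alpha'$ result from replacing $\bar o$ by distinct objects $\bar o'$. In any agent:*

- *A step with no pattern on $\bar o$ has no effect on $\alpha$.*
- *If a step $\sigma$ has the same pattern on $\bar o$ as $\sigma'$ has on $\bar o'$, then $\sigma$ has the same effect on $\alpha$ as $\sigma'$ has on $\alpha'$.*

*Without hidden parameters, both statements also hold for preconditions.*

*Proof.* The literals in question mention only arguments of the step, which gives the first statement. Bindings are injective, so under pattern $a[j_1,\dots,j_k]$ exactly one lifted atom grounds to $\alpha$. It is obtained by replacing each $o_i$ with $x_{j_i}$. The same lifted atom is the only one that grounds to $\alpha'$ in $\sigma'$. ∎

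**Proof of Theorem 1.** For each $k\le r$ and each map $\tau$ from patterns of arity $k$ to {add, delete, ignore}, introduce a $k$-ary predicate $G_\tau$, initially false. Action $a$ treats $G_\tau(x_{j_1},\dots,x_{j_k})$ as $\tau(a[j_1,\dots,j_k])$ prescribes. These predicates form a finite set $\mathbb H^*$ that depends only on the headers.

Take a hidden ground atom $\alpha$ of any agent, and list its distinct objects $\bar o$ in order of first occurrence. If there are more than $r$, then $\alpha$ is always false. Otherwise Lemma 1 shows that $\alpha$ always equals $G_\tau(\bar o)$, where $\tau$ depends only on the agent, the predicate of $\alpha$, and which arguments of $\alpha$ are equal.

Splitting into cases by these equalities, we can rewrite each precondition as $\exists y_1\dots y_h\,\varphi$, with $\varphi$ quantifier-free over $\mathbb P\cup\mathbb H^*$ and equality. Call an agent *normal* if it has preconditions of this form, the fixed $\mathbb H^*$-effects, and arbitrary $\mathbb P$-effects. Every $h$-agent responds like some normal agent. Up to propositional equivalence of the formulas $\varphi$, the normal agents form a finite, computable list. One failed query for each unfaithful member gives an audit. ∎

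The next theorem needs a lemma about the local tests.

**Lemma 2.** *A 0-agent that passes the local tests has the same $\mathbb P$-preconditions as $\mathcal M$ and only negative hidden preconditions. Each step it executes changes the $\mathbb P$-atoms as in $\mathcal M$.*

*Proof.* The agent executes the test step from $s^0$ and $s^1$ with all hidden atoms false. Thus its hidden preconditions are negative. Its $\mathbb P$-preconditions hold in both states, so they are preconditions in $\mathcal M$. Failure after each flip gives the reverse inclusion.

The two successful tests show the result for each atom from every value that the precondition allows. Effects are unconditional, so this determines the change in every applicable state. All other steps of the action are renamings of the tested one. ∎

**Proof of Theorem 2.** (a) Let $(d,S,c)$ be a minimal gap of arity $k$. Extend $\mathcal M$ by a hidden $k$-ary predicate $G$, identifying pattern $a[j_1,\dots,j_k]$ with the atom $G(x_{j_1},\dots,x_{j_k})$ in action $a$. Pattern $d$ adds its atom, each pattern outside $S\cup\{d\}$ deletes its atom, and $c$ requires its atom to be false. Distinct patterns of one action give distinct atoms, so the effects are consistent.

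This agent fails every query exhibiting $(d,S,c)$, because it stops at or before the step with pattern $c$. It is therefore unfaithful.

Conversely, suppose that it fails a query. It then refuses a step that $\mathcal M$ executes, which has pattern $c$ on some $\bar o$ with $G(\bar o)$ true. The last earlier step with an effect on $G(\bar o)$ has pattern $d$, and the patterns in between form a set $S'\subseteq S$. Minimality gives $S'=S$. So every 0-audit exhibits the gap.

(b) Suppose that an unfaithful 0-agent passes the set. By Lemma 2, on some query it follows $\mathcal M$ until it refuses a step that $\mathcal M$ executes. That step requires $\neg\alpha$ for a true hidden atom $\alpha$. Let $\bar o$ list the distinct objects of $\alpha$.

The last earlier step with an effect on $\alpha$ adds it. By Lemma 1, these two steps delimit a gap $(d,S,c)$ on $\bar o$ in which $d$ adds $\alpha$, no pattern in $S$ deletes it, and $c$ requires $\neg\alpha$.

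Choose a minimal gap $(d,S',c)$ with $S'\subseteq S$. Some query in the set exhibits it on a tuple $\bar o'$. The agent passes that query, so it executes all steps of the gap. By Lemma 1, the first step adds $\alpha'$, no inner step deletes it, and the last requires $\neg\alpha'$. This is a contradiction. ∎

**Lemma 3.** *An executed segment of a query projects, on any $k$ distinct objects, to a walk of the same length in $\Gamma_k$. Conversely, $\mathcal M$ fully executes the realization of any walk. In both directions, the edge labels are the patterns of the steps on the core.*

*Proof.* For the projection, restrict states and bindings to the core. A step changes core atoms only through literals whose parameters are all bound to core objects.

In a realization, the core atoms follow the walk, so preconditions on them hold. Any other atom mentioned by a step contains an object that is fresh for that step. No other step mentions this atom, so it retains its chosen initial value until it is needed. ∎

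**Proof of Theorem 3.** By Lemma 3, Algorithm 1 finds and exhibits all minimal gaps and selects no others. Theorem 2(b) shows that its output is a 0-audit.

(a) There are at most $(r+1)u^22^u$ gaps. Take a shortest walk for a minimal gap and remove its first and last edges. The remainder has no cycle, since deleting one would leave a subset of $S$ as inner labels, and this subset would equal $S$ by minimality. The whole walk therefore has at most $2^N+1$ edges.

(b) Take an audit of optimal cost $C$. It exhibits every minimal gap by Theorem 2(a). By Lemma 3, each gap query thus has length at most $C$.

Fix one step of the optimal audit as the last step of a gap. There are at most $\sum_{k\le r} r!/(r-k)!\le3\,r!$ choices of $\bar o$ and at most $u$ choices of $d$. For each choice, $c$ is determined and the possible sets $S$ are nested, so at most one gives a minimal gap. Hence there are at most $3\,r!\,uC$ minimal gaps.

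(c) Put the gap queries on disjoint sets of objects and order them. Their initial and final nullary states are non-isolated vertices of $\Gamma_0$. Between consecutive queries, insert a connecting walk of $\Gamma_0$, realized on fresh objects. Start from the union of all non-nullary initial atoms and the nullary state of the first query.

The pieces share only nullary atoms, whose values match at each junction. The concatenation is therefore executable, and it contains each gap as a contiguous segment.

(d) In the proof of Theorem 2(b), let $D$ be the set of patterns that delete $\alpha$. Each lifted delete effect contributes at most one pattern, so $|D|\le t$. The contradiction needs only an exhibited gap $(d,S',c)$ with $S'\cap D=\emptyset$. Keep one such gap query, when one exists, for each $k$, $d$, $c$ and each $D$ of size at most $t$. ∎

**Proof of Theorem 4.** A step of $\mathcal M'$ that mentions an atom leaves it with a known value. This value is given by the effect if there is one, and otherwise by the precondition. A *conflict* consists of two consecutive mentions of an atom, where the second step requires the opposite of the value left by the first.

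A plan with a conflict fails from every state. A plan without one is executable if we initialize each atom as its first mention requires.

Suppose that a plan executable in $\mathcal M$ has a conflict in $\mathcal M'$ on $\alpha$. The two steps delimit a gap $(d,S,c)$ on the objects of $\alpha$, and no pattern in $S$ mentions $\alpha$. Some gap query exhibits $(d,S',c)$ with $S'\subseteq S$. By Lemma 1 its plan also has a conflict, contrary to the hypothesis. ∎

**Proof of Theorem 5.** Use a nullary predicate *started* and a global counter of $k$ nullary bits. Each object has a local counter of $k$ unary bits. The other unary predicates are *mark* and $\mathit{pair}_1,\dots,\mathit{pair}_k$. All actions have parameters $x_1,y_1,\dots,x_k,y_k$.

- *begin* requires $\neg\mathit{started}$ and adds *started*. It sets the global counter and the counters of its arguments to zero. On $x_i$ and $y_i$, it makes $\mathit{pair}_i$ true and all other pair predicates false. It marks $x_i$ and unmarks $y_i$.
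- Every other action requires *started* and, for all $i$, $\mathit{pair}_i(x_i)$, $\mathit{pair}_i(y_i)$, $\mathit{mark}(x_i)$ and $\neg\mathit{mark}(y_i)$.
- $\mathit{tick}_{j,e}$, for $1\le j\le k$ and $e\in\{0,1\}$, requires bit $j$ to be the lowest zero of the global counter and of each argument's counter. It increments these counters and moves the mark from $x_i$ to $y_i$ for each $i\le j$.
- *end* requires these $2k+1$ counters to equal $2^k-1$ and has no effect.

The model has size $O(k^3)$. Let $d=\mathit{begin}[1,\dots,2k]$ and $c=\mathit{end}[2,1,4,3,\dots,2k,2k-1]$. Consider a query exhibiting $(d,S,c)$ on $\bar o$.

Only one *begin* is executed, and its arguments are $\bar o$. The global counter forces exactly $2^k-1$ executed ticks, all before the first *end*. Each object of $\bar o$ needs that many increments, so every tick has exactly these objects as arguments.

The pair predicates keep the $i$-th pair in positions $2i-1$ and $2i$. Its order is reversed exactly when bit $i$ of the global counter is one. A tick's pattern therefore determines, and is determined by, the current counter value and the choice $e$.

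Thus each sequence $\beta\in\{0,1\}^{2^k-1}$ of choices gives a different set $S_\beta$ of $2^k-1$ tick patterns. We have $S=S_\beta$ or $S=S_\beta\cup\{c\}$, where $\beta$ is determined by the query. Every $S_\beta$ occurs for some query, and these sets are pairwise incomparable. So all gaps $(d,S_\beta,c)$ are minimal, and a query exhibits at most one of them. Theorem 2(a) completes the proof. ∎

**Conventions for the remaining lower bounds.** Each model has one nullary predicate per *location*. An action *from $q$ to $q'$* requires $q$ to be the only true location and makes $q'$ the only true location. An action *at $q$* leads from $q$ to $q$. No action enters the special location $\iota$ from another location.

The agent $\mathcal A$ extends $\mathcal M$ by one hidden predicate $G$, whose effects we list in brackets. Its only extra precondition belongs to an action *stop*. This is $\exists w\,\neg G(w)$ if $G$ is unary, and $\exists w,w'\,\neg G(w,w')$ if $G$ is binary.

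Hence $\mathcal A$ fails a query exactly when $\mathcal M$ executes a *stop* at which $G$ holds of all objects, or of all pairs. We call the first such step a *refusal* and ignore later steps. If a refusal is possible, every audit for the relevant class contains one.

**Proof of Theorem 6.** *Computability.* By the proof of Theorem 1, it suffices to decide whether a given normal agent with $h=1$ is faithful. For each unfaithful one, a failed query can then be found by enumeration.

A *shadow run* is an execution of $\mathcal M$ in which the $\mathbb H^*$-atoms are also updated. Say that the agent *disputes* a step in a state if exactly one of the agent and $\mathcal M$ can apply it, or if both can and their resulting $\mathbb P$-states differ. The agent follows a shadow run until the first dispute. So it is unfaithful exactly when some shadow run reaches a state in which it disputes a step. Up to renaming there are finitely many steps, so fix one, $a(\bar o)$.

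Let the *control* be the values of all $(\mathbb P\cup\mathbb H^*)$-atoms over $\bar o$. For $o\notin\bar o$, let the *color* of $o$ be the values of the atoms over $\bar o$ and $o$ that contain $o$, with $o$ replaced by a placeholder. There are finitely many controls and colors, and they have three properties.

1. Since $\mathcal M$ is monadic, the applicability of a step in $\mathcal M$ depends only on its action, the control, and the object of $\bar o$ or the color at each argument position.
2. The same data determine the new control and the new colors of the arguments. All other objects keep their colors.
3. Whether the agent disputes $a(\bar o)$ depends only on the control and the set of colors present, because there is one hidden parameter.

Build a VASS with one counter per color, keeping the control in its state. It first chooses an initial control and creates any number of objects, with all $\mathbb H^*$-atoms false. It creates at least one if $\bar o$ is empty. It simulates a step by decrementing the old colors of the arguments outside $\bar o$ and then incrementing their new colors.

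Finally, it chooses a set $K$ of colors that gives a dispute with the current control. It decrements each counter in $K$ one or more times and enters $q_{\rm out}$. (Moves without a counter update can be written as an increment followed by a decrement.) This VASS reaches $q_{\rm out}$ with zero counters exactly when the dispute is reachable, which is therefore decidable.

*Lower bound.* Given a VASS $V$, use its states and $\iota$ as locations. Use static unary *types* $\mathit{key}$, $L_i$ and $R_i$, with $i$ ranging over the counters. Requiring a type includes requiring all other types to be false. Two further unary predicates, *up* and *down*, are never deleted. The actions are:

- $\mathit{start}(z)$, from $\iota$ to $q_{\rm in}$, requires type *key*. [It adds $G(z)$.]
- Each transition that increments counter $i$ has an action between the corresponding locations, with $x$ of type $L_i$ and $y$ of type $R_i$. It requires $\neg\mathit{up}$ and adds *up* on both. [It adds $G(x)$.]
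- Each transition that decrements counter $i$ has such an action with the same types. It requires *up* and $\neg\mathit{down}$, and adds *down*, on both. [It adds $G(y)$.]
- $\mathit{stop}(z)$, at $q_{\rm out}$, requires type *key*.

Given a run of $V$ from zero to zero, match each increment to a later decrement of the same counter. Take one pair of objects per match and one key, and initially make only their types and $\iota$ true. Executing *start*, the run and *stop* gives a refusal.

Conversely, consider a refusal. Its key satisfies $G$, so *start* occurred, necessarily as the first step. The plan therefore follows a path of $V$ from $q_{\rm in}$ to $q_{\rm out}$.

The $x$-arguments of the decrements of counter $i$ are distinct, because of *down*. Each satisfies $G$, so it is also the $x$-argument of an increment of counter $i$. That increment is earlier, because *up* is never deleted. Thus no prefix has more decrements than increments.

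The $y$-arguments of the increments are also distinct, because of *up*. Each satisfies $G$, so it is the $y$-argument of a decrement of the same counter. Thus the totals are equal, and the path is a run from zero to zero that is no longer than the plan.

The model has size polynomial in $V$. A primitive recursive bound on its audit cost would bound the length of a shortest such run. Exhaustive search would then decide VASS reachability in primitive recursive time, a contradiction. ∎

For the last theorem, take a two-counter machine. Each transition increments a counter, decrements a positive counter, or tests a counter for zero. The state $q_{\rm out}$ has no outgoing transitions. Whether the machine reaches $q_{\rm out}$ when started in $q_{\rm in}$ with zero counters is undecidable (Minsky 1967).

Both constructions use the machine's states as locations, the unary predicates *zero*, $c_1$, $c_2$, *last* and *member*, and the following actions.

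- $\mathit{reset}(x)$, at $\iota$, deletes every unary $\mathbb P$-atom of $x$.
- $\mathit{start}(x)$ leaves $\iota$ and makes the five predicates above true of $x$.
- An increment of counter $i$ requires $c_i(x)$ and moves $c_i$ from $x$ to $y$. A decrement requires $c_i(y)$ and moves $c_i$ from $y$ to $x$. In both cases, the step *claims* the pair $(x,y)$.
- A zero test of counter $i$ requires $c_i(x)$ and $\mathit{zero}(x)$.
- $\mathit{stop}()$ is at $q_{\rm out}$.

No other action will change *zero*, $c_1$ or $c_2$.

**Lemma 4.** *In either construction below, suppose that a plan resets every object, executes $\mathit{start}(o_0)$ and reaches $q_{\rm out}$. Suppose also that there are distinct objects $o_0,\dots,o_t$ such that every claimed pair has the form $(o_j,o_{j+1})$. Then the machine has a halting run no longer than the plan.*

*Proof.* After *start*, the predicates *zero*, $c_1$ and $c_2$ hold only of $o_0$. We show inductively that $c_i$ holds exactly of $o_j$, where $j$ is the value of counter $i$. An increment claims $(o_j,y)$, so $y=o_{j+1}$. A decrement claims $(x,o_j)$, so $j\ge1$ and $x=o_{j-1}$. A zero test requires $j=0$. ∎

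**Proof of Theorem 7.** In each case we show that a halting run gives a refusal, and that every refusal satisfies the hypotheses of Lemma 4. A computable bound on audit cost would then bound the length of a shortest halting run and decide halting.

(a) Let $G$ be unary. Its only effect is that $\mathit{reset}(x)$ adds $G(x)$. Add unary predicates *cur* and *new*, a binary predicate *succ*, and locations *build* and *scan*. Let *start* lead to *build*. Every step that claims $(x,y)$ also requires $\mathit{member}(x)$, $\mathit{member}(y)$ and $\mathit{succ}(x,y)$. Add four actions:

- $\mathit{pick}(x,y)$, from *build* to *scan*, requires $\mathit{zero}(x)$ and $\neg\mathit{member}(y)$. It adds $\mathit{cur}(x)$ and $\mathit{new}(y)$, and deletes $\mathit{succ}(x,y)$ and $\mathit{succ}(y,x)$.
- $\mathit{walk}(x,x',y)$, at *scan*, requires $\mathit{cur}(x)$, $\mathit{member}(x')$, $\mathit{succ}(x,x')$ and $\mathit{new}(y)$. It moves *cur* from $x$ to $x'$, and deletes $\mathit{succ}(x',y)$ and $\mathit{succ}(y,x')$.
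- $\mathit{join}(x,y)$, from *scan* to *build*, requires and deletes $\mathit{cur}(x)$, $\mathit{last}(x)$ and $\mathit{new}(y)$. It adds $\mathit{last}(y)$, $\mathit{member}(y)$ and $\mathit{succ}(x,y)$.
- $\mathit{go}()$ leads from *build* to $q_{\rm in}$.

Before a refusal, every object has been reset. Since $O$ is nonempty, the plan began at $\iota$ and executed some $\mathit{start}(o_0)$ after all resets. We claim that the following holds at every visit to *build*, for some distinct objects $o_0,\dots,o_t$:

- The members are $o_0,\dots,o_t$, and *last* holds only of $o_t$.
- The predicates *cur* and *new* are empty.
- Between distinct members, *succ* holds exactly on the pairs $(o_j,o_{j+1})$.

This is true after *start*, with $t=0$. Assume it at some visit followed by *pick*. That step places the cursor on $o_0$ and selects a nonmember $y$. The scan changes no link between existing members, so each *walk* moves the cursor from some $o_j$ to $o_{j+1}$. Since *join* needs the cursor on $o_t$, it occurs only after all links between $y$ and the members have been deleted. It then adds only the link $(o_t,y)$. This restores the claim with $o_{t+1}=y$.

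After *go*, the members and links are fixed, so Lemma 4 applies.

Conversely, take a halting run whose counters are at most $t$. Use exactly $t+1$ objects, reset them all, build the chain, simulate the run and execute *stop*. This gives a refusal.

(b) Let $G$ be binary, and let *start* lead to $q_{\rm in}$. [The action $\mathit{reset}(x)$ adds $G(x,x)$, and every step that claims $(x,y)$ deletes $G(x,y)$.] Add two actions:

- $\mathit{fill}(x,y)$, at $\iota$, has no visible effect. [It adds $G(x,y)$.]
- $\mathit{link}(x,y)$, at $q_{\rm out}$, requires $\mathit{last}(x)$ and $\neg\mathit{member}(y)$. It moves *last* from $x$ to $y$ and adds $\mathit{member}(y)$. [It adds $G(x,y)$.]

The model $\mathcal M$ is monadic. At a refusal, $G(o,o)$ holds for every object $o$. The arguments of a step are distinct, so only *reset* adds these atoms. Hence all objects were reset, and some $\mathit{start}(o_0)$ followed.

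The *link* steps therefore have arguments $(o_0,o_1),\dots,(o_{t-1},o_t)$ for distinct objects $o_j$. Each claimed pair was deleted from $G$ and later restored. All *fill* steps precede all claims, so a *link* step restored it. Lemma 4 applies.

Conversely, take a halting run whose counters are at most $t$, and use exactly the objects $o_0,\dots,o_t$. Reset every object and fill every pair of distinct objects. Then execute $\mathit{start}(o_0)$, simulate the run along this chain, link the chain and execute *stop*. At that step $G$ holds of all pairs, which gives a refusal. ∎
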